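\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\cal R}}
\newcommand{\N}{{\cal N}}

\begin{document}

\title{Algorithmic Kamae-Weiss theorems for arbitrary place selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The theorem of Kamae and Weiss describes the sets of coordinates along which normal numbers stay normal.
We treat the corresponding question for Martin-L\"of randomness and for all place selections of von Mises, which may look at past bits and need not be computable. Selected subsequences of random sequences are required to be infinite.
We prove that a place selection sends all \(A\)-random sequences to \(B\)-random ones only if all \(A\)-random sequences are already \(B\)-random.
Our main result is a converse to conservation of randomness: if a place selection raises randomness deficiency by at most a constant, then for almost every \(x\) the set of places selected in \(x\) is \(K\)-trivial relative to \(x\).
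This cannot be improved to computability from \(x\) and a \(K\)-trivial oracle.
Preservation of randomness is equivalent to \(K\)-triviality for selections determined by the coordinate and the state of a strongly connected finite automaton, and also for continuous surjective affine maps modulo 2, including all permutations of coordinates.
\end{abstract}

\section{Introduction}
This paper is about the rules that select a random subsequence from every random sequence.
Von Mises put no effectiveness condition on such rules, and Church later required them to be computable.
We start from an arbitrary rule and ask how much effectiveness is forced by the preservation of randomness.

Write \(\Omega\) for the space of infinite binary sequences, \(S\) for the set of binary strings, \(\sqsubseteq\) for the prefix relation, and \(x_1^n=x_1\cdots x_n\).
The cylinder of \(s\in S\) is \(\Delta(s)\).
The uniform measure is \(\lambda\), its expectation is \(\E\), and \(\lambda(X\mid s)=2^{|s|}\lambda(X\cap\Delta(s))\).
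We obtain \(x/y\) from \(x\) by deleting each \(x_i\) with \(y_i=0\).
Let \(\N\) be the set of normal sequences, \(\R\) the set of Martin-L\"of random sequences, and \(K\) the prefix complexity. Oracles are written as superscripts.

\begin{theorem}[Kamae \cite{kamae}, Weiss \cite{weiss}]
If the ones of \(y\) have positive lower density, the following are equivalent:\\
(i) \(y\) has Kamae entropy zero.\\
(ii) \(\forall x\in\N\ x/y\in\N\).
\end{theorem}
Van Lambalgen \cite{vl} conjectured that, for suitably restricted \(y\), the theorem remains true with \(\R\) in place of \(\N\) and \(K(y_1^n)/n\to0\) in place of (i).
Takahashi \cite{taka} considered \(y\) that has infinitely many ones and is random for a computable measure. He proved that \(x/y\in\R^y\) for all \(x\in\R\) exactly when \(y\) is computable.
A sequence \(y\) is {\it \(K\)-trivial} if \(K(y_1^n)\leq K(n)+O(1)\).
Kuyper and Miller \cite{km} proved that bitwise addition of \(y\) preserves \(\R\) exactly when \(y\) is \(K\)-trivial.

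In these results \(y\) is fixed in advance.
A {\it place selection} is any function \(\varphi:S\to\{0,1\}\).
Its {\it mask} on \(x\) is the sequence \(\varphi[x]\) with \(n\)-th bit \(\varphi(x_1^{n-1})\), and we put \(x/\varphi:=x/\varphi[x]\). The same notation is used for strings.
Selections by finite automata preserve normality \cite{aga}, as do some wider classes \cite{kw}, but selections by one-counter automata need not \cite{mr}.

The randomness deficiency of \(x\in\Omega\) is \(d(x):=\sup_n(n-K(x_1^n))\), so that \(\R=\{d<\infty\}\). We give finite strings deficiency \(\infty\).
Say that \(\varphi\) {\it preserves} randomness if \(x/\varphi\in\R\) for all \(x\in\R\), and that it {\it conserves} randomness if
\[\forall x\in\R\quad d(x/\varphi)\leq d(x)+O(1).\]
For computable maps, inequalities of this kind go back to Levin \cite{levin}.
We prove the following results in the opposite direction.
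\begin{enumerate}
\item No place selection maps \(\R^A\) into \(\R^B\) unless \(\R^A\subset\R^B\). This extends Takahashi's theorem to all place selections, with \(K\)-triviality in place of computability and with no measure assumed (Proposition~\ref{p1}).
\item If \(\varphi\) conserves randomness then \(x/\varphi\) is \(K\)-trivial relative to \(x\) for every 2-random \(x\), and so is the mask for almost every \(x\) (Proposition~\ref{p2}). Thus \(\R^{x\oplus\varphi[x]}=\R^x\) almost surely. This is our main result, and Proposition~\ref{p3} shows that the relativization to \(x\) is essential.
\item Preservation is equivalent to \(K\)-triviality for a class that combines the rules of Kamae-Weiss with strongly connected automata (Proposition~\ref{p4}, for rules with infinite output on \(\R\)). The same holds for continuous surjective affine maps (Proposition~\ref{p5}), which contains the theorem of Kuyper and Miller.
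\end{enumerate}

\section{Results}
Countable objects such as \(\varphi\) are coded by binary sequences.
We call \(z\) \(K\)-trivial relative to \(x\) if \(K^x(z_1^n)\leq K^x(n)+O(1)\), and we call \(x\) 2-random if it is random relative to the halting problem.
We use the following known facts and their relativizations.
\begin{description}
\item[F1] (See \cite{book}.) If an r.e.\ set of pairs \((w,l)\) satisfies \(\sum2^{-l}<\infty\), then \(K(w)\leq l+O(1)\) on it.
Hence, if \(U_k\) are uniformly r.e.\ open sets of measure \(O(2^{-k})\), then \(\inf_{U_k}d\to\infty\).
A null \(\Pi^0_1\) class contains no random sequence, and a null \(\Pi^0_2\) class contains no 2-random sequence.
\item[F2] (\cite{nies}, \cite[Chapter 5]{book}.) \(A\) is \(K\)-trivial iff \(\R^A=\R\) iff \(K\leq K^A+O(1)\).
The \(K\)-trivial sequences form a countable class, closed under finite joins and closed downward under Turing reducibility. None of them computes all the others.
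\item[F3] (Obedience to additive cost functions \cite{cost}.) Let \((\gamma_n)\) be a computable summable sequence of nonnegative rationals.
Each \(K\)-trivial \(z\) is the limit of a computable sequence \(z^t\in\{0,1\}^t\) such that \(\sum_n\gamma_nN_n<\infty\). Here \(N_n\) is the number of \(t>n\) for which \(z^t\) and \(z^{t-1}\) differ in the first \(n\) bits.
\item[F4] (Solovay functions \cite[Theorem 2.2 and Section 4]{bdnm}.) There is a computable \(g:\Nb\to\Nb\) such that \(\alpha=\sum_n2^{-g(n)}\leq1\) is random. We fix one.
If \(\alpha\) is random relative to \(x\) and \(K^x(z_1^n)\leq g(n)+O(1)\), then \(z\) is \(K\)-trivial relative to \(x\).
This applies to computable \(x\) and, by van Lambalgen's theorem, to every 2-random \(x\).
\end{description}

Kjos-Hanssen, Miller and Solomon \cite{kms} coded the pairs in F1 by independent clopen sets.
We need sets that stay nearly independent after being pulled back by different, unknown place selections.
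Random walks with different step sizes have this property.

Let \(\varepsilon_j=2^{-k_j}\), \(j\geq1\), where \((k_j)\) is a computable sequence of positive integers, and let \(\delta_j:=\varepsilon_1\cdots\varepsilon_j\).
The \(j\)-th walk starts at \(\varepsilon_j\), moves by \((2b-1)\delta_j\) on reading the bit \(b\), and stops at \(0\) or \(1\).
It stops almost surely, and it stops at \(1\) with probability \(\varepsilon_j\).
So we can compute \(l_j\) such that
\[W_j:=\{u\in\{0,1\}^{l_j}\mid\text{the \(j\)-th walk is positive after reading }u\}\]
has measure at most \(2\varepsilon_j\). We identify a set of strings with the open set it generates.

A {\it \(j\)-game above \(s\)} is a \([0,1]\)-valued function \(M\) on the extensions of \(s\) such that
\[M(s)=\varepsilon_j,\qquad M(rb)=M(r)+(2b-1)\delta_ja(r),\]
where \(a(r)\in\{0,1\}\), and \(a(r)=1\) for only finitely many \(r\). It has a final value along each \(x\in\Delta(s)\).
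Given a \(\Pi^0_1\) class \(P\), say that \(s\) {\it marks} \(j\) if some \(j\)-game above \(s\) has final value \(0\) throughout \(P\cap\Delta(s)\).
By compactness this relation is r.e.\ (relative to \(A\), if \(P\) is \(\Pi^0_1\) relative to \(A\)).
Let \(L(x)\) be the set of \(j\) marked by some prefix of \(x\).

\begin{lemma}\label{mark}
(a) \(\sum_{j\in L(x)}\varepsilon_j<\infty\) for almost every \(x\in P\).\\
(b) Suppose that, for all \(x\in P\cap\Delta(s)\), the sequence \(x/\varphi\) is infinite and lies outside \((s/\varphi)W_j\). Then \(s\) marks \(j\).
\end{lemma}
Proof) (a) Fix positive integers \(C\) and \(J\).
Consider the pairs \((s,j)\) with \(|s|,j\leq J\) such that \(s\) marks \(j\) and no proper prefix of \(s\) does.
Give \((s,j)\) weight \(\varepsilon_j\), and order the pairs along each sequence first by \(|s|\) and then by \(j\).
Keep a pair if its predecessors have total weight at most \(C\). This depends only on the pair.
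Along any \(x\) the kept weight is at most \(C+1\), and it exceeds \(C\) if the total weight does.

Choose a witnessing game \(M\) for each kept pair \((s,j)\).
Put \(D_j=M-\varepsilon_j\) on the extensions of such \(s\), and \(D_j=0\) on all other strings.
Then \(D_j\) is a martingale starting at \(0\), with increments \((2b-1)\delta_ja_j(r)\), where \(a_j(r)\in\{0,1\}\).
Denote its final value also by \(D_j\). Increments at different times are orthogonal, so for \(i\leq j\)
\[\E D_iD_j=\delta_i\delta_j\sum_r2^{-|r|}a_i(r)a_j(r)\leq\frac{\delta_j}{\delta_i}\,\E D_i^2\leq2^{i-j}\,\E D_i^2.\]
A \([0,1]\)-valued variable with mean \(\varepsilon_j\) has variance at most \(\varepsilon_j\).
Hence \(\sum_j\E D_j^2\) is at most the expected kept weight, and
\[\E\Big(\sum_jD_j\Big)^2\leq3\sum_j\E D_j^2\leq3(C+1).\]
On \(P\), the sum \(-\sum_jD_j\) equals the kept weight.
By Chebyshev's inequality, the \(x\in P\) with total weight above \(C\) have measure at most \(3(C+1)/C^2\).
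Let \(J\to\infty\) and then \(C\to\infty\).

(b) By compactness there is a time by which \(\varphi\) has selected \(l_j\) bits after \(s\) from every \(x\in P\cap\Delta(s)\).
Feed the bits selected after \(s\) to the \(j\)-th walk, and stop at that time or after \(l_j\) bits, whichever comes first. This is the required game.
\qed

Our first result says that selection cannot create relative randomness.
\begin{proposition}\label{p1}
Let \(\varphi\) be a place selection and let \(A,B\) be oracles. If \(x/\varphi\in\R^B\) for all \(x\in\R^A\), then \(\R^A\subset\R^B\).
If \(x/\varphi\) is infinite for all \(x\in\R\), then the following are equivalent, and they imply that \(\varphi\) conserves randomness:\\
(i) \(\varphi\) is \(K\)-trivial.\\
(ii) \(\forall x\in\R\ x/\varphi\in\R^\varphi\).
\end{proposition}
Proof) Let \(j\) run through the pairs \((w,l)\) with \(w\in S\) and \(l\geq1\).
For each \(k\), form the sets \(W^k_j\) from the weights \(\varepsilon_j=2^{-l-k}\), and put
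\[V_k:=\bigcup\{W^k_{(w,l)}\mid K^B(w)\leq l\},\qquad U_k:=\bigcup_{v\in S}vV_{k+|v|}.\]
These sets are uniformly r.e.\ in \(B\), with \(\lambda(V_k)\leq2^{2-k}\) and \(\lambda(U_k)\leq2^{3-k}\).

Take a nonempty \(Q\subset\R^A\) that is \(\Pi^0_1\) relative to \(A\).
The map \(x\mapsto x/\varphi\) is continuous on \(Q\), so \(Q\) is the union of the closed sets \(\{x\in Q\mid x/\varphi\notin U_k\}\).
By Baire's theorem one of them, say the \(k\)-th, contains a nonempty set \(P=Q\cap\Delta(s)\). By F1, \(\lambda(P)>0\).

Apply Lemma~\ref{mark} with the weights \(2^{-l-k-|s/\varphi|}\).
By (b), \(s\) marks every \((w,l)\) with \(K^B(w)\leq l\).
The set of pairs marked by \(s\) is r.e.\ in \(A\). It lies in \(L(x)\) for every \(x\in P\), so it has finite weight by (a).
Thus \(K^A\leq K^B+O(1)\), and \(\R^A\subset\R^B\).
Taking \(A\) computable and \(B=\varphi\) gives (ii)\(\Rightarrow\)(i).

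Now assume (i). Given any prefix, the next selected bit takes a prescribed value with probability at most \(1/2\).
So the minimal strings \(s\) with \(s/\varphi=v\) satisfy \(\sum_s2^{|v|-|s|}\leq1\).
By F1 and F2, such \(s\) have \(K(s)\leq K^\varphi(v)+|s|-|v|+O(1)\).
Hence \(d^\varphi(x/\varphi)\leq d(x)+O(1)\) on \(\R\), which gives both (ii) and conservation.
\qed

In the main result the tests have no access to \(\varphi\). We first make F3 uniform.
A {\it scheme} is a computable sequence of maps \(F_t:\{0,1\}^t\to\{0,1\}^t\).
Write \(F_t(x)=F_t(x_1^t)\), and let \(N_n(x)\) count the \(t>n\) for which \(F_t(x)\) and \(F_{t-1}(x)\) differ in the first \(n\) bits.

\begin{lemma}\label{scheme}
For \((\gamma_n)\) as in F3, there are uniformly computable schemes \(F^e\) and positive integers \(b_e\), \(e\geq1\), with the following properties.
For all \(e\) and all \(x\in\Omega\), \(\sum_n\gamma_nN^e_n(x)\leq b_e\).
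Whenever \(z\) is \(K\)-trivial relative to \(x\), there is \(e\) with \(\lim_tF^e_t(x)=z\).
\end{lemma}
Proof) Let \(e\) code an integer \(b_e\) and an oracle program for \(t\mapsto z^t\). An output of length other than \(t\) counts as divergence.
Run the program successively on \(t_1=1,t_2,\ldots\), where \(t_{i+1}>t_i\) is the time at which \(z^{t_i}\) is obtained. In \(t\) steps only \(x_1^t\) is read. Put \(t_0=0\) and let \(z^0\) be empty.
Let \(F^e_t(x)\) be the latest string obtained by time \(t\), padded with zeros.
If an update would push \(\sum_n\gamma_nN^e_n(x)\) above \(b_e\), omit it and only append zeros from then on.

Take the program given by F3 relative to \(x\), and ignore the bound for the moment.
The update at time \(t_{i+1}\) replaces \(z^{t_{i-1}}\) by \(z^{t_i}\).
If \(t_{i-1}\geq n\) and the update alters the first \(n\) bits, then \((t_{i-1},t_i]\) contains a time counted by \(N_n\).
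At most two \(i\) satisfy \(t_{i-1}<n<t_{i+1}\).
So \(N^e_n(x)\leq N_n+2\), and if \(b_e\) is large no update is omitted.
\qed

\begin{proposition}\label{p2}
Let \(\varphi\) be a place selection and \(P\) a \(\Pi^0_1\) class with \(\sup_{x\in P}d(x/\varphi)<\infty\). Then\\
(a) \(x/\varphi\) is \(K\)-trivial relative to \(x\) for every 2-random \(x\in P\), and\\
(b) \(\varphi[x]\) is \(K\)-trivial relative to \(x\) for almost every \(x\in P\).\\
If \(\varphi\) conserves randomness, then (a) and (b) hold with \(\Omega\) in place of \(P\).
If \(\varphi\) preserves randomness, then every \(\Pi^0_1\) class of positive measure contains such a class \(P\) of positive measure.
\end{proposition}
Proof) For a conserving \(\varphi\), each class \(\{d\leq c\}\) satisfies the hypothesis.
For a preserving \(\varphi\), intersect the given class with a class \(\{d\leq c\}\) that meets it, and apply Baire's theorem to the closed subsets on which \(d(x/\varphi)\leq k\), as before.
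It remains to prove (a) and (b).

(a) Let \(j\) run through the nonempty strings \(v\), and form \(W^k_v\) from the weights \(2^{-g(|v|)-k}\).
The sets \(U_k=\bigcup_vvW^k_v\) are uniformly r.e.\ and have measure at most \(2^{1-k}\).
By F1 we can fix \(k\) such that \(x/\varphi\notin U_k\) for all \(x\in P\).
By Lemma~\ref{mark}(b), for \(x\in P\) the set \(L(x)\) contains every nonempty prefix of \(x/\varphi\).
By Lemma~\ref{mark}(a), the \(x\in P\) for which \(L(x)\) has infinite weight form a null \(\Pi^0_2\) class.
Since \(L(x)\) is r.e.\ in \(x\), every 2-random \(x\in P\) satisfies \(K^x((x/\varphi)_1^n)\leq g(n)+O(1)\). Apply F4.

(b) The mask is not determined by \(x\) and \(x/\varphi\). We recover it by a vote among the sequences near \(x\), and we bound the number of outcomes of this vote.

Use Lemma~\ref{scheme} with \(\gamma_n=2^{-g(n)}\).
By (a), it suffices to fix one of the schemes \(F\) and to treat almost every point of
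\[G:=\{x\in P\mid\lim_tF_t(x)=x/\varphi\}.\]
By the Lebesgue density theorem, almost every \(x\in G\) has a prefix \(s_0\) such that
\begin{equation}\label{dens}
\lambda(G\mid s)>0.95\quad\text{whenever }s_0\sqsubseteq s\sqsubseteq x.
\end{equation}
Fix \(s_0\). From now on \(r\) and \(s\) denote extensions of \(s_0\).

For each \(t\) we define a partial rule \(\psi_t\) on strings of length less than \(t\), by recursion.
Suppose that \(\psi_t(r)\) is defined for all proper prefixes \(r\) of \(s\). Let \(c\) be \(|s_0/\varphi|\) plus the sum of these values, so that \(c\leq|s|\). Let
\[p:=\lambda(\{x'\mid\text{bit }c+1\text{ of }F_t(x')\text{ equals }x'_{|s|+1}\}\mid s).\]
Put \(\psi_t(s)=1\) if \(p\geq0.9\) and \(\psi_t(s)=0\) if \(p\leq0.6\). In all other cases \(\psi_t(s)\) is undefined.

If \(x\) satisfies (\ref{dens}) and \(s\sqsubseteq x\), then \(\psi_t(s)=\varphi(s)\) for all large \(t\).
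Indeed, by induction \(c=|s/\varphi|\) for large \(t\).
If \(\varphi(s)=1\) then \(\liminf_tp>0.95\).
If \(\varphi(s)=0\) then, given \(sb\), the next selected bit equals \(b\) with probability at most \(1/2\), and so \(\limsup_tp<0.55\).

Fix \(n>|s_0|\). For \(|s|\leq n\), let \(I(s)\) be the set of \(t\geq n\) such that \(\psi_t(r)\) is defined for all proper prefixes \(r\) of \(s\).
We divide \(I(s)\) into blocks with disjoint convex hulls.
The set \(I(s_0)\) is a single block.
For \(|s|<n\), the blocks of \(I(s0)=I(s1)\) are obtained as follows.
From each block of \(I(s)\) delete the \(t\) for which \(\psi_t(s)\) is undefined. Then cut the block between any two consecutive remaining members \(t<t'\) with \(\psi_t(s)\neq\psi_{t'}(s)\).
Blocks are never merged. Let \(m(s)\) be the number of cuts made at \(s\).

All members of a block of \(I(s)\) make the same decisions before \(s\).
So at a cut the times \(t\) and \(t'\) have the same \(c\), while their values of \(p\) differ by at least \(0.3\).
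Hence, given \(s\), the strings \(F_t(x')\) and \(F_{t'}(x')\) differ in the first \(n\) bits with probability at least \(0.3\).
For any fixed \(x'\), the intervals \((t,t']\) of all cuts made at prefixes of \(x'\) are pairwise disjoint, because each later cut is made inside a single block. Therefore
\begin{equation}\label{cuts}
0.3\sum_{|s|<n}2^{-|s|}m(s)\leq\E N_n.
\end{equation}

For \(|s|=n\) and \(t\in I(s)\), form the \(n\)-bit string consisting of \(\varphi[s_0]\) followed by the values \(\psi_t(r)\) on the proper prefixes \(r\) of \(s\).
Let \(Y(s)\) be the set of these strings. It is r.e.\ uniformly in \(s\).
Its size is at most the number of blocks of \(I(s)\), which is at most \(1+\sum_rm(r)\), summed over the same prefixes.
From (\ref{cuts}),
\[\int_{\Delta(s_0)}\sum_{n>|s_0|}2^{-g(n)}\,\#Y(x_1^n)\,d\lambda\leq\sum_n2^{-g(n)}(1+4\E N_n)<\infty.\]
So the integrand is finite almost everywhere.
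If \(x\) also satisfies (\ref{dens}), then \(\varphi[x]_1^n\in Y(x_1^n)\) for all \(n>|s_0|\), and F1 gives \(K^x(\varphi[x]_1^n)\leq g(n)+O(1)\). Apply F4.
\qed

By (a), all conserving rules together select only countably many subsequences from a given 2-random sequence.
One might expect that a conserving rule agrees with a \(K\)-trivial rule at least on a set of positive measure. This is false.

\begin{proposition}\label{p3}
There is a place selection \(\varphi\) that conserves randomness and such that, for almost every \(x\), there is no \(K\)-trivial \(A\) with \(\varphi[x]\leq_Tx\oplus A\).
\end{proposition}
Proof) Enumerate the halting programs \(p_i\) of the universal prefix machine, with outputs \(v_i\).
Choose a computable increasing sequence \(n_i\geq|v_i|\). Put \(\gamma_{n_i}=2^{-|p_i|}\), and \(\gamma_n=0\) for other \(n\).
Take the schemes of Lemma~\ref{scheme} and run them on \(0^\infty\). Write \(N^e_n=N^e_n(0^\infty)\).
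Fix a computable bijective pairing of the positive integers with \(\langle a,b\rangle\geq\max(a,b)\).

We use a change set as in \cite{book}. If at time \(t\) the scheme \(F^e\) changes, with first difference at position \(m\), put the first unused number among \(\langle m,1\rangle,\langle m,2\rangle,\ldots\) into a set \(H_e\).
At most \(N^e_n\) numbers \(\leq n\) enter \(H_e\) after time \(n\).
Also \(H_e\) computes the limit of the scheme, since it tells us how many changes to wait for.
By F2, no \(K\)-trivial sequence computes every \(H_e\).

Divide the coordinates into consecutive segments. Segment number \(\langle e,m\rangle\) consists of \(a_e:=e+b_e\) control bits followed by two data bits.
The rule \(\varphi\) never selects control bits and always selects the second data bit. It selects the first data bit iff \(m\in H_e\) and all control bits of the segment are \(1\).

Let \(\varphi_t\) be the rule defined from the sets \(H_e\) at time \(t\), and put
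\[V_i:=\{x\mid\exists t\geq n_i\ \ v_i\sqsubseteq x/\varphi_t\}.\]
These sets are uniformly r.e.\ open, and \(v_i\sqsubseteq x/\varphi\) implies \(x\in V_i\).
The first \(|v_i|\) selected bits come from the first \(n_i\) segments.
Given all control bits, each mask on these segments produces \(v_i\) with probability \(2^{-|v_i|}\).
The expected number of different masks on them at times \(t\geq n_i\) is at most \(1+\sum_e2^{-a_e}N^e_{n_i}\). Hence
\[\sum_i2^{|v_i|-|p_i|}\lambda(V_i)\leq\sum_n\gamma_n\Big(1+\sum_e2^{-a_e}N^e_n\Big)\leq1+\sum_e2^{-a_e}b_e\leq2.\]
Write each \(V_i\) effectively as a disjoint union of cylinders \(\Delta(s)\).
By F1, \(K(s)\leq|s|-|v_i|+|p_i|+O(1)\) for these \(s\). So \(\varphi\) conserves randomness.

Suppose that the second claim fails. By countability, one reduction with one \(K\)-trivial \(A\) computes \(\varphi[x]\) from \(x\oplus A\) with positive probability.
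Choose \(e\) with \(H_e\not\leq_TA\). Then choose \(s\) such that, given \(s\), the reduction fails with probability less than \(2^{-a_e}/4\).
For a segment \(\langle e,m\rangle\) beyond \(s\), condition also on its control bits being \(1\).
With conditional probability above \(3/4\), the reduction returns \(H_e(m)\) at the first data bit.
So \(A\) computes \(H_e\) by majority vote, a contradiction.
\qed

For more homogeneous rules, Proposition~\ref{p2} leads to an exact criterion.
\begin{proposition}\label{p4}
Let \(q(s)\) be the state of a strongly connected deterministic finite automaton after reading \(s\), and let \(\varphi(s)=f(|s|,q(s))\) with \(f\) arbitrary.
If \(x/\varphi\) is infinite for all \(x\in\R\), the following are equivalent:\\
(i) \(\varphi\) is \(K\)-trivial.\\
(ii) \(\forall x\in\R\ x/\varphi\in\R\).
\end{proposition}
Proof) (i)\(\Rightarrow\)(ii) is in Proposition~\ref{p1}. Assume (ii).
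By Proposition~\ref{p2}, the Borel set \(X\) of all \(x\) such that \(\varphi[x]\) is \(K\)-trivial relative to \(x\) has positive measure.

Under \(\lambda\) the states form an irreducible Markov chain. Choose \(D\) such that each state leads to every state of its cyclic class in exactly \(D\) steps.
The number \(\lambda(X^c\mid s)\) depends only on \(|s|\) and \(q(s)\).
Every string of length \(|s|+D\) has the same state as some extension of \(s\) of that length.
Hence \(\lambda(X^c)\leq2^D\lambda(X^c\mid s)\) for every \(s\), and \(\lambda(X)=1\) by the density theorem.

The stationary distribution \(\pi\) is positive and rational. Choose \(m\geq1\) such that all \(m\pi(q)\) are even integers.
For each \(q\) in the cyclic class of the initial state, take \(m\pi(q)\) copies of a string of length \(D\) with state \(q\).
Given \(\omega\in\Omega\), extend all these strings together. At step \(i\), pair off strings with equal states in a fixed computable way, and append \(\omega_i\) to the first and \(1-\omega_i\) to the second member of each pair.
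By stationarity, each state \(q\) of the current cyclic class is always occupied by \(m\pi(q)\) strings.

We obtain finitely many sequences \(x^a\). Each is Turing equivalent to \(\omega\) and is uniformly distributed on a cylinder.
So for almost every \(\omega\) all the masks \(\varphi[x^a]\) are \(K\)-trivial relative to \(\omega\).
Together with \(\omega\) they compute \(\varphi\), because they visit every possible state at every time \(n\geq D\).
By F2, \(\varphi\) is \(K\)-trivial relative to almost every \(\omega\).
Thus for some \(c\), the \(\omega\) with \(\forall n\ K^\omega(\varphi_1^n)\leq K(n)+c\) have positive measure.
The function \(w\mapsto\int2^{-K^\omega(w)}d\lambda(\omega)\) is a lower semicomputable semimeasure, so it is \(O(2^{-K(w)})\). This gives (i).
\qed

With a one-state automaton, this says that a sequence \(y\) with infinitely many ones preserves \(\R\) iff it is \(K\)-trivial.
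So van Lambalgen's condition \(K(y_1^n)/n\to0\) is necessary. It is not sufficient even when \(y\) has density one: code the halting problem at the powers of 2 and put ones elsewhere.

We next allow the order of the bits to change. A continuous {\it affine} map has the form \((Tx)_i=c_i+\sum_{p\in E_i}x_p\bmod2\), where each \(E_i\) is finite.
It is coded by concatenating self-delimiting codes of its rows \((E_i,c_i)\). If it is surjective, it preserves \(\lambda\).
Examples are the translations and the maps \(x\mapsto x_{\tau(1)}x_{\tau(2)}\cdots\) with \(\tau\) injective.

\begin{proposition}\label{p5}
For a continuous surjective affine map \(T:\Omega\to\Omega\), the following are equivalent:\\
(i) \(T\) is \(K\)-trivial.\\
(ii) \(\forall x\in\R\ Tx\in\R\).
\end{proposition}
Proof) The preimage of a test under \(T\) is a test relative to \(T\), so (i)\(\Rightarrow\)(ii) by F2.
Assume (ii). By Baire's theorem, every cylinder contains a \(\Pi^0_1\) class \(P\) of positive measure on which \(d(Tx)\) is bounded.
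We first show that \(Tx\) is \(K\)-trivial relative to \(x\) for almost every \(x\in P\).

List the nonempty strings as \(v_1,v_2,\ldots\), and put \(n_j=|v_j|\).
Given \(k\geq1\), put \(k_j=k+g(n_j)\) and \(\varepsilon_j=2^{-k_j}\), and define recursively
\[m_j=\sum_{i\leq j}4^{n_i}n_i+\sum_{i<j}4^{n_i}l_i,\qquad r_j=m_j+2j+2n_j+k_j,\qquad l_j=2k_jr_j.\]
Read a string of length \(l_j\) as \(k_j\) pairs of vectors of length \(r_j\). In this proof \(W_j\) is the set on which all \(k_j\) inner products vanish modulo 2.
The Fourier coefficients of \((-1)^{a\cdot b}\), \(a,b\in\{0,1\}^r\), have absolute value \(2^{-r}\).
Expanding \(1_{W_j}\) as a product, we see that those of \(1_{W_j}-\varepsilon_j\) have absolute value at most \(2^{-r_j}\). In particular \(\lambda(W_j)\leq2\varepsilon_j\).
Let \(h:\Omega\to\{0,1\}^{l_j}\) be surjective and affine, and let \(u:\Omega\to[-1,1]\) be a function of at most \(m_j\) linear forms. Expanding \(u\) in at most \(2^{m_j}\) characters gives
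\begin{equation}\label{four}
|\E\,u\,(1_{W_j}\circ h-\varepsilon_j)|\leq4^{-j-n_j}.
\end{equation}
As in Proposition~\ref{p2}(a), fix \(k\) such that \(T(P)\) misses every \(v_jW_j\).

For each \(j\), enumerate the surjective affine maps \(f:\Omega\to\{0,1\}^{n_j+l_j}\) with \(P\cap f^{-1}(v_jW_j)=\emptyset\).
Accept \(f\) if \(\{x\mid v_j\sqsubseteq f(x)\}\) has measure at least \(4^{-n_j}\) outside the corresponding sets of the maps already accepted. Call this new part \(B_{j,f}\).
At most \(4^{n_j}\) maps are accepted, and the sets \(B_j=\bigcup_fB_{j,f}\) are uniformly r.e.\ open.
The first \(n_j+l_j\) rows of \(T\) appear in the enumeration, so \(\lambda(T^{-1}\Delta(v_j)\setminus B_j)<4^{-n_j}\).
By the Borel-Cantelli lemma, almost every \(x\) lies in \(B_j\) for all but finitely many \(j\) with \(v_j\sqsubseteq Tx\).

For \(C>1\), let \(\chi_j\) be the indicator of \(\{\sum_{i\leq j}\varepsilon_i1_{B_i}\leq C\}\). Let \(h_f\) consist of the last \(l_j\) rows of \(f\), and put
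\[D_j:=\chi_j\sum_f1_{B_{j,f}}(1_{W_j}\circ h_f-\varepsilon_j).\]
The functions \(\chi_j\), \(1_{B_{j,f}}\) and \(D_i\) for \(i<j\) depend jointly on at most \(m_j\) linear forms.
So (\ref{four}) gives \(|\E D_j|\leq4^{-j}\) and \(|\E D_iD_j|\leq4^{-j}\) for \(i<j\).
Also \(D_j^2=(1-2\varepsilon_j)D_j+\varepsilon_j(1-\varepsilon_j)\chi_j1_{B_j}\). Hence for every \(J\)
\[\E\Big(\sum_{j\leq J}D_j\Big)^2\leq C+\sum_j(2j-1)4^{-j}\leq C+1.\]
On \(P\) we have \(D_j=-\varepsilon_j\chi_j1_{B_j}\). So the \(x\in P\) with \(\sum_j\varepsilon_j1_{B_j}(x)>C\) have measure at most \((C+1)/(C-1)^2\).
This sum is therefore finite almost everywhere on \(P\), and the claim follows from F1 and F4.

Use Lemma~\ref{scheme} with \(\gamma_n=2^{-g(n)}\), and the density theorem. Every string has an extension \(s\) for which some scheme satisfies \(F_t(s\omega)\to T_s\omega:=T(s\omega)\) with probability above \(0.95\).
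For each \(n\), enumerate the affine maps \(f:\Omega\to\{0,1\}^n\) such that, for some \(t\geq n\), we have \(f(\omega)\sqsubseteq F_t(s\omega)\) with probability above \(0.9\).
The first \(n\) rows of \(T_s\) are enumerated.
Distinct affine maps differ with probability at least \(1/2\). So between the times of two distinct maps, the first \(n\) bits of the scheme change with probability at least \(0.3\).
Thus at most \(1+4\E(N_n\mid s)\) maps are enumerated.
By F1, the first \(n\) rows of \(T_s\), and hence the first \(n\) bits of its code, have complexity at most \(g(n)+O(1)\). By F4, \(T_s\) is \(K\)-trivial.

Fix one such \(s\). If \(|s'|=|s|\), then \(T_{s'}-T_s\) is a constant sequence.
Choose \(u\) such that \(T_{s'u}\) is \(K\)-trivial. The constant equals \(T_{s'u}(0^\infty)-T_s(u0^\infty)\), so it is \(K\)-trivial.
Now \(T\) is computable from \(T_s\) and these finitely many constants, and F2 gives (i).
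\qed

\begin{example}
In contrast with Proposition~\ref{p1}, selection can create a positive complexity rate. For every oracle \(B\) there is \(\varphi\) such that \(\liminf_nK^B((x/\varphi)_1^n)/n\geq1/8\) for all \(x\in\N\).

After a string \(v\), predict a bit \(b\) that maximizes the a priori semimeasure of \(vb\) relative to \(B\).
Each error at least halves the semimeasure, so there are at most \(K^B(v)+O(1)\) errors along \(v\).
Let \(\varphi(s)=0\) iff \(s\) ends in \(0\) and the prediction after \(s/\varphi\) is \(1\).
Consider an occurrence of \(010\) in \(x\). If its \(1\) is selected, that bit is an error. Otherwise its last \(0\) is selected and is an error.
Distinct occurrences give distinct errors, and \(010\) has frequency \(1/8\).
\end{example}

\begin{example}\label{borel}
The set of place selections that preserve \(\R\) is not Borel, and neither is the set of those that preserve \(\N\).

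Let \(Q\subset\R\) be a nonempty \(\Pi^0_1\) class. It has no isolated points.
For \(u\in S\), choose prefixes \(r(u)\sqsubseteq e(u)\) of a member of \(Q\), such that \(e(u)\) has more than \(3|r(u)|\) zeros after \(r(u)\), and \(r(u0),r(u1)\) are incompatible extensions of \(e(u)\).
Given a tree \(\Gamma\) on \(\Nb\), call \(0^{n_1}1\cdots0^{n_k}1\) active if \((n_1,\ldots,n_k)\in\Gamma\).
Let \(\varphi_\Gamma(s)=0\) iff \(r(u)\sqsubseteq s\) and \(s1\sqsubseteq e(u)\) for some active \(u\).
If \(\Gamma\) is well-founded, then \(\varphi_\Gamma\) deletes only finitely many bits of each sequence.
An infinite branch gives \(x\in Q\) such that infinitely many prefixes of \(x/\varphi_\Gamma\) have at least three quarters zeros.
The map \(\Gamma\mapsto\varphi_\Gamma\) is continuous, and well-foundedness is not Borel.
\end{example}

\section{Discussion}
The necessity proofs share one idea. We write messages into a test for the output, in a form that survives the unknown transformation, and we read them from a \(\Pi^0_1\) class of inputs.
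A place selection can move the steps of a random walk to other coordinates, but it cannot change their size.

Proposition~\ref{p2} gives a necessary condition, and we do not claim that it is sufficient.
By Example~\ref{borel}, no Borel condition on \(\varphi\), such as a bound on the complexities of its initial segments, characterizes preservation among all place selections.
Nor does preservation alone give conclusion (b) almost everywhere on \(\Omega\).
To see this, take any \(y\) that is not \(K\)-trivial and a closed set \(Q\subset\R^y\) of measure close to one. Select by \(y\) while the input has an extension in \(Q\), and select every bit afterwards.
This rule preserves \(\R\) and has mask \(y\) on \(Q\). By the last step in the proof of Proposition~\ref{p4}, \(y\) is \(K\)-trivial relative to only a null set of sequences.

Our results cover adaptive rules that keep the order of the bits, and nonadaptive rules that change it.
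Kolmogorov-Loveland rules may be adaptive and change the order at once. We do not know whether Propositions~\ref{p1} and~\ref{p2} hold for them.

\end{document}
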